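# The Computational Threshold for Estimating the Proportion of Nonzero Normal Means under Known Covariance Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of the proportion of nonzero normal means under strong dependence often begin by fitting the principal factors, sometimes by non-convex optimization. We ask how much computation the problem requires. The $m$ test statistics are jointly normal with an arbitrary known correlation matrix, and the nonzero means have magnitude at least $\tau$. The proportion is assumed identifiable, in the sense that no appreciably sparser mean vector lies within Mahalanobis distance $m^\delta$, for a fixed $\delta\in(0,1/2)$. For the worst-case absolute error, the threshold for $\tau$ has order $(\ln m)^{-1/2}$ when computation is unrestricted. For polynomial-time estimators it has order $(\ln\ln m)^{-1/2}$, where the lower bound assumes a weak form of the randomized exponential time hypothesis. Far above each threshold, an explicit estimator is consistent without having to estimate the factors consistently. Far below it, no estimator of the corresponding kind improves asymptotically on a constant guess.

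## 1 Introduction

Adaptive procedures for controlling the false discovery rate gain their power from an estimate of how many null hypotheses are false (Genovese and Wasserman, 2004; Benjamini et al., 2006). In genetic association and imaging studies this estimate has to be formed from strongly correlated statistics. A standard model is $\mathbf Z\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a known $m\times m$ correlation matrix. The target is

$$\pi=\pi(\boldsymbol\mu)=m^{-1}|\{i:\mu_i\ne0\}|,$$

and the signal strength is $\mu_*=\min\{|\mu_i|:\mu_i\neq0\}$. Earlier work falls into three groups.

1. **Independence or weak dependence.** The Fourier transform method of Jin (2008) allows $\mu_*$ to be as small as $\ln\ln m/\sqrt{2\ln m}$. Lower bounds under independence are given by Cai and Jin (2010) and Carpentier and Verzelen (2019). Chen (2014) extends the method to polynomially small average correlation. Han and Zhang (2026) estimate the distribution of random means at a rate governed by $m/\|\boldsymbol\Sigma\|$.

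2. **Lower confidence bounds under arbitrary dependence.** The bounds of Jeng (2023) and Bai and Jeng (2025) are valid for general $\boldsymbol\Sigma$. Their consistency is established for signals that grow with $m$.

3. **Removal of the factors.** Chen and Doerge (2012) combine Jin's method with the principal factor approximation (PFA) of Fan et al. (2012). They fit the factors by non-concave partially penalized least squares, under conditions of irrepresentable type, and compute a local optimum. They also ask for an estimator that does not rely on consistent estimates of the factors. For a single common shift, Kotekal and Gao (2023, 2024) obtain minimax rates for estimating the mean vector and the shift.

Jin's estimator is an average of $m$ terms, whereas its factor-adjusted version contains a non-convex optimization. Is this difficulty a feature of the method or of the problem? Hardness of the penalized criterion itself (see Chen et al., 2019) does not settle the matter, because only the number $\pi$ is wanted and the factors are normal, not adversarial. Zhang et al. (2014) prove a worst-case computational lower bound for prediction in sparse regression, but we know of none for the proportion.

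We show that the difficulty belongs to the problem, and we find the signal strength at which it appears. Under the identifiability condition of Section 2, the thresholds for the worst-case absolute error are as follows.

| Running time | Order of the threshold for $\mu_*$ |
|---|---|
| unrestricted | $(\ln m)^{-1/2}$ |
| $2^{O(r_m)}$, for regular sequences $\ln m\le r_m\le m^\delta$ | $(\ln r_m)^{-1/2}$ |
| polynomial in $m$ | $(\ln\ln m)^{-1/2}$ |

The lower bounds in the last two rows assume that 3SAT needs randomized time exponential in some positive power of the input length. All the other bounds are unconditional.

The argument has three steps. First, we minimize the empirical phase function over a grid of values for the leading factors, choosing their number by a maximal inequality. Second, we encode an NP-hard system of linear equations in the factor loadings. Third, we perturb the solution of that system so that normal factors conceal it. This allows the data to be simulated without knowing the solution.

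## 2 Principal Factors and Identifiability

Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $\boldsymbol\Sigma$, with orthonormal eigenvectors $\boldsymbol\gamma_j$. Let $\mathbf G=(G_{ij})$ have columns $\sqrt{\lambda_j}\boldsymbol\gamma_j$. A subscript $(k)$ selects the first $k$ columns of a matrix or entries of a vector. The PFA writes

$$\mathbf Z=\boldsymbol\mu+\mathbf G\mathbf w=\boldsymbol\mu+\mathbf G_{(k)}\mathbf w_{(k)}+\mathbf v,\qquad \mathbf w\sim N(\mathbf 0,\mathbf I),$$

where the minor vector $\mathbf v$ is independent of the principal factors $\mathbf w_{(k)}$.

Some identifiability condition is unavoidable. Under fixed positive equicorrelation, for example, $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\mu=\mathbf 1$ cannot be told apart consistently. For $\tau,R>0$ define

$$\pi_\tau(\mathbf x)=m^{-1}|\{i:|x_i|\ge\tau\}|,\qquad \underline\pi_{\tau,R}=\min_{\|\mathbf a\|\le R}\pi_\tau(\boldsymbol\mu+\mathbf G\mathbf a).$$

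Thus $\underline\pi_{\tau,R}\le\pi$ is the smallest proportion of means of size at least $\tau$ in a Mahalanobis ball around $\boldsymbol\mu$. It is nonincreasing in $\tau$ and $R$. It is unchanged if $\mathbf G$ is replaced by any $\mathbf F$ with $\mathbf F\mathbf F'=\boldsymbol\Sigma$.

Fix $\delta\in(0,1/2)$ and a rational sparsity bound $\alpha\in(0,1]$. Our parameter space is

$$\Theta_m(\tau,\varepsilon)=\{(\boldsymbol\mu,\boldsymbol\Sigma):\ \pi\le\alpha,\ \ \mu_*\ge\tau,\ \ \pi-\underline\pi_{\tau,m^\delta}\le\varepsilon\},$$

with $\mu_*=\infty$ when $\boldsymbol\mu=\mathbf 0$. It grows as $\tau$ decreases or $\varepsilon$ increases. A sequence of pairs is *identifiable at level $\tau_m$* if it lies in $\Theta_m(\tau_m,\varepsilon_m)$ for some $\varepsilon_m\to0$.

The columns of $\mathbf G$ after the $k$th contribute a vector of squared norm at most $\lambda_{k+1}R^2$ to $\mathbf G\mathbf a$. Hence, for $0\le k<m$,

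$$\underline\pi_{\tau,R}\ \ge\ \min_{\mathbf u\in\mathbb R^k}\pi_{2\tau}(\boldsymbol\mu+\mathbf G_{(k)}\mathbf u)-\frac{\lambda_{k+1}R^2}{m\tau^2}. \tag{1}$$

Suppose that $\pi\le\alpha$, $\mu_*\ge2\tau_m$ and $\tau_m\ge1/\ln m$. Then (1) gives identifiability in each of the following cases.

1. $\lambda_1=O(m^{1-\gamma})$ for some $\gamma>2\delta$.
2. The PFA bound $m^{-1}(\sum_{j>k}\lambda_j^2)^{1/2}=O(m^{-\gamma})$ holds with $\gamma>2\delta$, and $\pi_{2\tau_m}(\boldsymbol\mu+\mathbf G_{(k)}\mathbf u)\ge\pi$ for all $\mathbf u$.
3. $\boldsymbol\Sigma$ is positively equicorrelated, $\pi\le1/2$ and $\mu_*\ge4\tau_m$.

In the third case, a common shift of size at most $2\tau_m$ leaves all the nonzero means of size at least $2\tau_m$. A larger shift raises all the zero means above that size. When $\alpha\ge1/2$ and $\tau_m\le1/4$, this case contains both $\boldsymbol\mu$ and $\boldsymbol\mu-\mathbf 1$ for a vector $\boldsymbol\mu$ with equally many zeros and ones. So identifiability of $\pi$ does not require the factor to be consistently estimable.

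## 3 Minimizing the Phase Function over the Factors

Let $\omega(\zeta)=(1-|\zeta|)_+$. We use the kernel of Jin (2008), in the form for unequal variances given by Chen and Doerge (2012):

$$\kappa_\sigma(t,x)=\int_{-1}^1\omega(\zeta)e^{(t\zeta\sigma)^2/2}\cos(t\zeta x)\,d\zeta,\qquad \psi(x)=\kappa_0(1,x)=\frac{\sin^2(x/2)}{(x/2)^2}.$$

The estimator has two tuning parameters, an integer $S\ge1$ and a number $\eta\in(0,1]$. Set $t=\sqrt{\eta S/14}$ and $R=2^{S+1}$.

1. Group the factors into bands $I_\ell=\{j\le m:2^{\ell-1}\le j<2^\ell\}$, $\ell\ge1$. Put $V_{i\ell}=\sum_{j\in I_\ell}G_{ij}^2$ and $\bar V_\ell=m^{-1}\sum_{j\in I_\ell}\lambda_j$. For $s\ge1$ define
$$J_s=\Big\{i:\sum_{\ell=s+1}^{s+d}V_{i\ell}\le\frac d{8t^2}\text{ for all }d\ge1\Big\},\qquad W_s=t^2\sum_{\ell\ge1}2^{-|\ell-s|/2}\bar V_\ell .$$

2. Take the least $s\in\{1,\dots,S\}$ such that
$$1-|J_s|/m+W_s\le\eta. \tag{2}$$
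Put $k=\min(2^s-1,m)$ and $\sigma_i^2=\sum_{j>k}G_{ij}^2$.

3. Let $\mathcal N$ be the set of $\mathbf u\in\mathbb R^k$ with $u_j\in2^{-d}\mathbb Z\cap[-2^d,2^d]$ whenever $j\in I_{s-d}$, $0\le d<s$.

4. Return $\hat\pi=\min_{\mathbf u\in\mathcal N}\varphi_m(\mathbf u)$, where
$$\varphi_m(\mathbf u)=\frac1m\sum_{i\in J_s}\big[1-\kappa_{\sigma_i}\big(t,Z_i-(\mathbf G_{(k)}\mathbf u)_i\big)\big].$$

**Theorem 1** *For every $m$ and every correlation matrix $\boldsymbol\Sigma$, a level $s$ satisfying (2) exists, and $|\mathcal N|\le4^R$. For every $\boldsymbol\mu\in\mathbb R^m$ and $\tau>0$,*

$$E(\hat\pi-\pi)_+\le5\sqrt\eta,\qquad E(\underline\pi_{\tau,R}-\hat\pi)_+\le5\sqrt\eta+\frac{56}{\eta S\tau^2}+2^{-S}.$$

*In particular, if $\tau^2S\ge1$ and $\eta=(\tau^2S)^{-2/3}$, then*

$$E|\hat\pi-\pi|\le(\pi-\underline\pi_{\tau,R})+66(\tau^2S)^{-1/3}+2^{-S}. \tag{3}$$

The first bound says that $\hat\pi$ is nearly conservative, even when $\pi$ is not identifiable. By (3), a fixed accuracy beyond the term $\pi-\underline\pi_{\tau,R}$ costs $\exp\exp(O(\tau^{-2}))$ evaluations of the phase function for $\tau\le1$, whatever $m$ and $\boldsymbol\Sigma$ may be.

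Enumeration over a leading eigenspace is a familiar device in approximation algorithms (Arora et al., 2015). The obstacle here is that $\kappa_\sigma$ can be exponentially large in $t^2$, so the minimization may overfit the factors just beyond the $k$th. Condition (2) prevents this without assuming a gap in the spectrum.

## 4 Lower Bounds on the Signal Strength

A *budget* is a nondecreasing sequence of positive integers $r_m$, computable in time polynomial in $m$, such that $\ln m\le r_m\le m^\delta$ and $r_{m+1}\le2r_m$ for large $m$. An estimator is *within budget* if it is a randomized algorithm that is given $m$, may read digits of the entries of $\mathbf Z$ and $\boldsymbol\Sigma$, and halts in $2^{O(r_m)}$ steps. The budget $r_m=\lceil\ln m\rceil$ gives exactly the polynomial-time estimators.

**Condition 1:** For some $\beta_0>0$, no bounded-error randomized algorithm decides 3SAT on inputs of length $n_0$ in time $2^{O(n_0^{\beta_0})}$.

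This follows from the randomized version of the exponential time hypothesis of Impagliazzo and Paturi (2001).

**Theorem 2** *Let $0<\varepsilon<\alpha/2$.*

1. *There is $c>0$ such that, if $\tau_m\le c/\sqrt{\ln m}$, every estimator $\tilde\pi$ satisfies*
$$\liminf_{m\to\infty}\sup_{\Theta_m(\tau_m,\varepsilon)}E|\tilde\pi-\pi|\ge\alpha/2-\varepsilon .$$

2. *Assume Condition 1. There is $c>0$ such that, if $r_m$ is a budget and $\tau_m\le c/\sqrt{\ln r_m}$, every estimator $\tilde\pi$ within budget satisfies*
$$\limsup_{m\to\infty}\sup_{\Theta_m(\tau_m,\varepsilon)}E|\tilde\pi-\pi|\ge\alpha/2-\varepsilon .$$
*This remains true if $\boldsymbol\Sigma$ is required to have $\lambda_m\ge3/4$ and at most $r_m^{1/c}$ eigenvalues greater than 1.*

Part 1 uses only $\boldsymbol\Sigma=\mathbf I$. It is a version of the known bounds under independence and is included for comparison. Part 2 is the main result. For polynomial time, the hard matrices have only a polylogarithmic number of principal factors, and they satisfy the PFA bound with $\gamma=1/2$.

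The proof uses two lemmas. The first is a form of the hardness of overdetermined linear systems (Arora et al., 1997; Feldman et al., 2009; Guruswami and Raghavendra, 2009). We need bounded rows, a binary solution and a fixed tolerance, so we give a proof by the methods of those papers.

**Lemma 1** *For every $\varepsilon_1\in(0,1)$ there are an integer $B$ and a number $\rho\in(0,1]$ for which the following problem is NP-hard. The input is $\mathbf A\in\mathbb Z^{L\times n}$ and $\mathbf b\in\mathbb Z^L$, where every row of $(\mathbf A,\mathbf b)$ has $\ell_1$ norm at most $B$. The task is to distinguish between:*

- *(Y) Some $\mathbf x\in\{0,1\}^n$ has $(\mathbf A\mathbf x-\mathbf b)_i=0$ for all but at most $\varepsilon_1L$ rows.*
- *(N) Every $\boldsymbol\xi\in\mathbb R^n$ has $|(\mathbf A\boldsymbol\xi-\mathbf b)_i|\ge\rho$ for all but at most $\varepsilon_1L$ rows.*

The second lemma conceals one binary variable behind one normal factor. It uses the device of matching characteristic functions on an interval (Cai and Jin, 2010; Carpentier and Verzelen, 2019; Kotekal and Gao, 2024).

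**Lemma 2** *For every $p\in(0,1)$ there are distributions $\nu_0,\nu_1$ on $\mathbb Z$ and constants $C,c_p>0$ with the following properties. First, $\nu_0\{0\}\ge1-p$ and $\nu_1\{1\}\ge1-p$. Second, if $\xi_x\sim\nu_x$ is independent of $w\sim N(0,1)$, then for all $\theta>0$,*

$$d_{TV}(\theta\xi_0+w,\ \theta\xi_1+w)\le Ce^{-c_p/\theta^2}.$$

*Third, $\nu_0$ can be sampled to total variation accuracy $O(1/m)$ in time polynomial in $m$.*

The exponential bound is what produces a gap. If $n$ binary variables were concealed without perturbing them, we would need $\tau\ll n^{-1/2}$. Hard instances have $n\gg\ln m$, so this would fall below the statistical threshold. Lemma 2 allows $\tau$ of order $(\ln n)^{-1/2}$.

## 5 The Statistical and Computational Thresholds

For a class of estimators, let

$$\mathcal R_\varepsilon=\inf_{\tilde\pi}\ \limsup_{m\to\infty}\ \sup_{\Theta_m(\tau_m,\varepsilon)}E|\tilde\pi-\pi| .$$

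The constant estimator $\alpha/2$ shows that $\mathcal R_\varepsilon\le\alpha/2$.

**Theorem 3** *The following hold for every $\varepsilon>0$.*

1. *Over all estimators, $\mathcal R_\varepsilon\le\varepsilon$ if $\tau_m^2\ln m\to\infty$, and $\mathcal R_\varepsilon=\alpha/2$ if $\tau_m^2\ln m\to0$.*
2. *Over estimators within a budget $r_m$, $\mathcal R_\varepsilon\le\varepsilon$ if $\tau_m^2\ln r_m\to\infty$. Under Condition 1, $\mathcal R_\varepsilon=\alpha/2$ if $\tau_m^2\ln r_m\to0$.*

The results can also be read in terms of sequences. If $\tau_m$ is known and $\tau_m^2\ln\ln m\to\infty$, then (3) with $R\asymp\ln m$ gives a polynomial-time estimator that is consistent along every identifiable sequence. If $\tau_m^2\ln\ln m\to0$ and Condition 1 holds, a diagonal argument over $\varepsilon=1/j$ applies. It gives, for each polynomial-time estimator, an identifiable sequence along which the upper limit of the risk is at least $\alpha/2$.

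The signal strength $\ln\ln m/\sqrt{2\ln m}$ used by Jin (2008) and Chen and Doerge (2012) lies between the two thresholds. At that strength, identifiability suffices for consistent estimation. Under Condition 1, it does not suffice for any polynomial-time method.

## 6 Implementation in Finite Precision

The estimator needs one spectral decomposition and at most $4^R$ evaluations of $\varphi_m$. Rounding is harmless in the range used for Theorem 3, where $R\le m^\delta$ and eventually $\tau\ge(\ln m)^{-1/2}$.

An approximate spectral decomposition gives, in polynomial time, a rational matrix $\tilde{\mathbf G}$ with orthogonal columns of nonincreasing length and rows of length at most 1. It can be chosen so that $\tilde{\boldsymbol\Sigma}=\tilde{\mathbf G}\tilde{\mathbf G}'$ satisfies $\|\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le4^{-m}$. Then $\|\tilde{\boldsymbol\Sigma}^{1/2}-\boldsymbol\Sigma^{1/2}\|\le2^{-m}$. Hence $\mathbf Z$ can be coupled with an $N(\boldsymbol\mu,\tilde{\boldsymbol\Sigma})$ vector at exponentially small expected distance. Also, for large $m$, $\underline\pi_{\tau/2,R}$ for $\tilde{\boldsymbol\Sigma}$ is at least $\underline\pi_{\tau,R}$ for $\boldsymbol\Sigma$.

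The proof of Theorem 1 uses only that the variances are at most 1, and $\hat\pi$ is Lipschitz in $\mathbf Z$ with constant $te^{t^2/2}\le R$. We may therefore run the estimator with $\tilde{\mathbf G}$ and evaluate the kernel to accuracy $1/m$. The bounds of Theorem 1 then hold with 56 replaced by 224, up to an additive $o(1)$.

## 7 Conclusion and Discussion

Once the proportion is identifiable in the sense of Section 2, arbitrary known dependence leaves the order of the worst-case statistical threshold as it is under independence. The cost of dependence is computational. Under Condition 1, the polynomial-time threshold rises to $(\ln\ln m)^{-1/2}$, and a search over the leading factors attains the optimal order for every budget. Since this search does not need consistent estimates of the factors, it also answers the question of Chen and Doerge (2012) for the absolute error.

The results have three limitations.

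1. They concern absolute error, and do not give the sharp range for ratio consistency when $\pi\to0$.
2. The hardness is a worst-case statement. It does not preclude fast methods for particular loadings, or when $\varepsilon_m$ is required to vanish at a fast prescribed rate.
3. The limiting risk is not determined when $\tau_m^2\ln r_m$ tends to a positive constant. The constants in Theorem 1 are also too large to guide practice.

## A Technical Proofs

### A.1 Proof of the Risk Bound (Theorem 1)

Since $\int|\zeta|\omega=1/3$ and $\int\zeta^2\omega=1/6$,

$$0\le\psi(x)\le\min(1,4/x^2),\qquad 1-\psi(x)\le\frac{x^2}{12},\qquad|\partial_x\kappa_\sigma(t,x)|\le\frac t3e^{t^2\sigma^2/2}. \tag{4}$$

If $X\sim N(0,a^2)$, the normal characteristic function gives

$$E\,\kappa_{\sqrt{\sigma^2+a^2}}(t,x+X)=\kappa_\sigma(t,x). \tag{5}$$

**Existence of the level.** We use the covering argument for the one-sided maximal inequality. Fix $i$, and call $s$ bad if $i\notin J_s$. Let $s_1$ be the least bad level, and let $d_1$ witness its badness. Let $s_2$ be the least bad level that is at least $s_1+d_1$, with witness $d_2$, and continue in this way.

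The intervals $[s_j,s_j+d_j)$ cover the bad levels. The intervals $(s_j,s_j+d_j]$ are disjoint, so

$$\sum_j\frac{d_j}{8t^2}\le\sum_\ell V_{i\ell}\le1.$$

Thus each $i$ has at most $8t^2$ bad levels. Also $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$ and $\sum_\ell\bar V_\ell\le1$, so $\sum_sW_s\le6t^2$. The left side of (2), summed over $s\le S$, is therefore at most $14t^2=\eta S$. Some level satisfies (2).

**Size of the grid.** Band $I_{s-d}$ has at most $2^{s-d-1}$ coordinates, and each takes at most $4^{d+1}$ values. Hence

$$\log_4|\mathcal N|\le\sum_{d\ge0}(d+1)2^{s-d-1}=2^{s+1}\le R.$$

Every $\mathbf u\in\mathcal N$ also satisfies $\|\mathbf u\|^2\le\sum_{d<s}2^{s-d-1}4^d\le4^s$.

**Difference between the phase functions.** Put $\mathbf x(\mathbf u)=\boldsymbol\mu+\mathbf G_{(k)}(\mathbf w_{(k)}-\mathbf u)$ and

$$\varphi(\mathbf u)=\frac1m\sum_{i\in J_s}[1-\psi(tx_i(\mathbf u))].$$

Condition on $\mathbf w_{(k)}$ and fix $\mathbf u$. Let $v_{i,d}$ be the contribution of the bands $s+1,\dots,s+d$ to $v_i$, and let $\sigma_{i,d}^2$ be its variance. By (5),

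$$X_d=\frac1m\sum_{i\in J_s}\kappa_{\sigma_{i,d}}\big(t,x_i(\mathbf u)+v_{i,d}\big),\qquad d\ge0,$$

is a martingale. It is eventually constant, and $X_0-X_\infty=\varphi_m(\mathbf u)-\varphi(\mathbf u)$.

Suppose that $d\ge1$ and $I_{s+d}$ is nonempty. The columns of $\mathbf G$ in this band have squared operator norm $\lambda_{2^{s+d-1}}$. For $i\in J_s$ we have $t^2\sigma_{i,d}^2\le d/8$. By (4), $X_d$ is a Lipschitz function of $(w_j)_{j\in I_{s+d}}$, with squared constant at most

$$\Gamma_d^2=\frac{t^2}{9}\,e^{d/8}\,\frac{\lambda_{2^{s+d-1}}}m .$$

The preceding band contains $2^{s+d-2}$ eigenvalues, each at least $\lambda_{2^{s+d-1}}$. Moreover, (2) gives $t^2\bar V_{s+d-1}\le\eta2^{(d-1)/2}$. Therefore

$$\sum_d\Gamma_d^2\le\frac{2^{3/2}}9\,\eta2^{-s}\sum_{d\ge1}\Big(\frac{e^{1/8}}{\sqrt2}\Big)^d\le2\eta2^{-s}.$$

A $\Gamma$-Lipschitz function $f$ of a standard normal vector satisfies $Ee^{y(f-Ef)}\le e^{y^2\Gamma^2/2}$ for all real $y$ (Boucheron et al., 2013, Theorem 5.5). Applying this conditionally, one band at a time, shows that $\varphi_m(\mathbf u)-\varphi(\mathbf u)$ is sub-Gaussian with variance proxy $2\eta2^{-s}$. The sub-Gaussian maximal inequality and $\ln(2|\mathcal N|)\le4\cdot2^s$ give

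$$E\max_{\mathbf u\in\mathcal N}|\varphi_m(\mathbf u)-\varphi(\mathbf u)|\le\sqrt{4\eta2^{-s}\ln(2|\mathcal N|)}\le4\sqrt\eta. \tag{6}$$

**Overestimation.** Let $\mathbf u^*\in\mathcal N$ be a grid point nearest to $\mathbf w_{(k)}$. For $j\in I_{s-d}$, the inequality $(|w|-a)_+\le w^2/(4a)$ with $a=2^d$ gives

$$E(w_j-u_j^*)^2\le4^{-d}\Big(\frac14+\frac3{16}\Big)\le4^{-d}.$$

In $\varphi(\mathbf u^*)$, bound the terms with $\mu_i\ne0$ by 1 and the other terms by the second inequality in (4). The columns of $\mathbf G$ are orthogonal, so

$$E(\varphi(\mathbf u^*)-\pi)_+\le\frac{t^2}{12m}\sum_{j\le k}\lambda_jE(w_j-u_j^*)^2\le\frac{t^2}{12}\sum_{d<s}4^{-d}\bar V_{s-d}\le\frac\eta{12}.$$

Together with (6), this proves the first bound.

**Underestimation.** By Markov's inequality, $P(\|\mathbf w_{(k)}\|>2^S)\le k4^{-S}\le2^{-S}$. Off this event, $\|\mathbf w_{(k)}-\mathbf u\|\le R$ for every $\mathbf u\in\mathcal N$. Then (2) and (4) give

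$$\varphi(\mathbf u)\ge\pi_\tau(\mathbf x(\mathbf u))-\eta-\frac4{t^2\tau^2}\ge\underline\pi_{\tau,R}-\eta-\frac{56}{\eta S\tau^2}.$$

On the exceptional event we use $\varphi\ge0$. Together with (6), this proves the second bound.

Finally, (3) follows from

$$|\hat\pi-\pi|\le(\hat\pi-\pi)_++(\pi-\underline\pi_{\tau,R})+(\underline\pi_{\tau,R}-\hat\pi)_+ .\qquad\blacksquare$$

### A.2 Proof of Hardness for Linear Systems (Lemma 1)

A label cover instance consists of a bipartite graph, a set of $Q$ labels, and a map $\Pi_e$ from labels to labels for each edge $e=(y,z)$. A labeling of the vertices satisfies $e$ if $\Pi_e$ sends the label of $y$ to that of $z$. We use the following theorem (Arora et al., 1998; Raz, 1998). For every $\gamma>0$ there is a $Q$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\gamma$ of the edges.

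Take $K=\lceil3/\varepsilon_1\rceil$, $\gamma=K^{-5}$ and $\rho=1/(8Q^2)$. Introduce a variable $\xi_{y,a}$ for every vertex $y$ and label $a$. An edge $e=(y,z)$ has $2Q$ *coordinate forms* $\xi_{y,a}$ and $\xi_{z,a}$. It also has $Q+1$ *constraint forms*

$$\sum_a\xi_{y,a}-1,\qquad\sum_{a:\Pi_e(a)=a'}\xi_{y,a}-\xi_{z,a'}\quad(1\le a'\le Q).$$

Generate a random affine form as follows. Choose an edge uniformly. Keep all its constraint forms, and keep each of its coordinate forms independently with probability $1/K$. Add the kept forms with independent coefficients, uniform on $\{1,\dots,K\}$.

This experiment can be realized with $K^{5Q+1}$ equally likely outcomes per edge. List all outcomes as the rows of $\mathbf A\boldsymbol\xi-\mathbf b$. The rows have $\ell_1$ norm at most $B=K(5Q+1)$.

**Satisfiable instances.** Let $\mathbf x$ be the indicator vector of a satisfying labeling. All constraint forms vanish at $\mathbf x$, and only two coordinate forms of each edge are nonzero. A random row is nonzero with probability at most $2/K$, so (Y) holds.

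**Instances of value at most $\gamma$.** Fix a real vector $\boldsymbol\xi$, and call a form *large* if its absolute value at $\boldsymbol\xi$ is at least $2\rho$. The *list* of a vertex $y$ consists of the labels $a$ for which $\xi_{y,a}$ is large. Call an edge *tame* if it has no large constraint form and both its lists have at most $K^2$ labels.

For a tame edge, $\sum_a\xi_{y,a}>1/2$. Thus some $a'$ has $\sum_{a:\Pi_e(a)=a'}\xi_{y,a}>1/(2Q)$. It follows that some $a$ with $\Pi_e(a)=a'$ has $\xi_{y,a}>1/(2Q^2)$, and that $\xi_{z,a'}>1/(2Q)-2\rho\ge2\rho$. Both labels are in their lists. A labeling chosen uniformly from the nonempty lists therefore satisfies each tame edge with probability at least $K^{-4}$. So at most a fraction $K^4\gamma=1/K$ of the edges are tame.

For any other edge, some large form is kept, except with probability at most $(1-1/K)^{K^2}\le1/K$. Condition on everything but the coefficient of the first such form. The $K$ possible values of the row are at least $2\rho$ apart, so at most one lies in $(-\rho,\rho)$. In total, a random row lies in $(-\rho,\rho)$ with probability at most $3/K$, and (N) holds. $\blacksquare$

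### A.3 Proof of the Concealment Bound (Lemma 2)

In this subsection only, $\pi$ denotes the circle constant. Let $\chi(y)=(2-|y|)_+-(1-|y|)_+$, which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. It is the Fourier transform of the de la Vallée Poussin kernel

$$f(x)=\frac{\cos x-\cos2x}{\pi x^2}.$$

Both $f$ and $f'$ are integrable. Choose a positive integer $M\ge\|f'\|_1/p$, and define a signed measure on $\mathbb Z$ by

$$g(z)=M^{-1}\{f(z/M)-f((z-1)/M)\}.$$

Then $\sum_zg(z)=0$ and $\sum_z|g(z)|\le\|f'\|_1/M\le p$. The positive and negative parts $g_+$ and $g_-$ thus have a common mass $q\le p$. With $\delta_x$ denoting a point mass, set

$$\nu_0=\frac{\delta_0+g_-}{1+q},\qquad\nu_1=\frac{\delta_1+g_+}{1+q}.$$

These distributions have the first property. The weights of $\nu_0$ are explicit, and its mass outside $[-m,m]$ is $O(1/m)$. This gives the third property.

The numbers $M^{-1}f(z/M)$ are the Fourier coefficients of $\chi(M\zeta)$ on $[-\pi,\pi]$. On that interval the Fourier transform of $\nu_0-\nu_1=(\delta_0-\delta_1-g)/(1+q)$ is therefore

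$$(1-e^{i\zeta})\,(1-\chi(M\zeta))/(1+q),$$

which vanishes for $|\zeta|\le1/M$.

Let $\Delta$ be the difference of the laws of $\theta\xi_0$ and $\theta\xi_1$, and put $Y=1/(2M\theta)$. Then $\hat\Delta$ vanishes on $[-2Y,2Y]$. We may assume $Y\ge1$, since otherwise the claim follows by enlarging $C$.

Let $\phi$ be the standard normal density, and let $\phi_Y$ be its convolution with $Yf(Y\cdot)$. The transform of $\phi_Y$ is supported on $[-2Y,2Y]$, so $\Delta*\phi_Y=0$. With $h=\phi-\phi_Y$, the distance in question is

$$\tfrac12\|\Delta*\phi\|_1=\tfrac12\|\Delta*h\|_1\le\|h\|_1.$$

Now $\hat h(y)=e^{-y^2/2}(1-\chi(y/Y))$. The Cauchy–Schwarz inequality and Plancherel's identity give

$$\|h\|_1^2\le\pi\int(1+x^2)h^2\,dx=\tfrac12\big(\|\hat h\|_2^2+\|\hat h'\|_2^2\big)\le\tfrac12\int_{|y|\ge Y}\{1+(1+|y|)^2\}e^{-y^2}dy .$$

The last expression is at most $C^2e^{-Y^2/2}$ for an absolute constant $C$. The second property follows with $c_p=1/(16M^2)$. $\blacksquare$

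### A.4 Proof of the Lower Bounds (Theorem 2)

By monotonicity of $\Theta_m$, we may take $\tau=\tau_m$ equal to its stated upper bound in each part.

**Part 1.** Apply Lemma 2 with $p=\varepsilon$, and let $\boldsymbol\Sigma=\mathbf I$. For $x\in\{0,1\}$, define a prior by $\mu_i=2\tau\xi_i$ for $i\le\alpha m$, with $\xi_i$ independent and distributed as $\nu_x$. Set the remaining means to zero. By (1) with $k=0$, both priors are supported on $\Theta_m(\tau,\varepsilon)$ for large $m$.

The two marginal laws of $\mathbf Z$ are at total variation distance at most $Cm^{1-c_p/(4c^2)}$, which tends to 0 for small $c$. Under the two priors, $\pi$ converges in $L^1$ to constants, one at most $\alpha\varepsilon$ and the other at least $\alpha(1-\varepsilon)$. The two Bayes risks of any estimator therefore sum to at least $\alpha-2\varepsilon-o(1)$. This proves part 1.

**Part 2: choice of constants.** Put $\varepsilon_1=\varepsilon/5$, and take $B$ and $\rho$ from Lemma 1. Apply Lemma 2 with $p=\varepsilon_1^2/B$. The reduction from 3SAT has polynomial size. So Condition 1 gives a rational $\beta>0$ such that no bounded-error algorithm distinguishes (Y) from (N) in time $2^{O(L^\beta)}$. After deleting zero columns, $n\le BL$.

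If $r_m>m^{\beta/2}$ for infinitely many $m$, then $\tau\le c\sqrt{2/\beta}/\sqrt{\ln m}$ for those $m$. In this case part 1 gives the conclusion for small $c$. We therefore assume $r_m\le m^{\beta/2}$ for all large $m$.

Take $c$ small and rational. Suppose that an estimator $\tilde\pi$ within budget has risk at most $\alpha/2-5\varepsilon_1$ for all large $m$, on the pairs in $\Theta_m(\tau,\varepsilon)$ that meet the stated eigenvalue restrictions. Truncating it if necessary, assume $0\le\tilde\pi\le1$. We use it to distinguish (Y) from (N).

**Construction.** Given an instance with $L$ large, let $m$ be the least integer with $r_m\ge L^\beta$. Then

$$r_m<2L^\beta,\qquad m\le e^{r_m},\qquad L\le r_m^{1/\beta}\le\sqrt m. \tag{7}$$

Stack $\lfloor\alpha m/L\rfloor$ copies of $(\mathbf A,\mathbf b)$, and append zero rows to obtain $(\bar{\mathbf A},\bar{\mathbf b})$ with $m$ rows. Set

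$$\boldsymbol\Sigma=\frac{\bar{\mathbf A}\bar{\mathbf A}'}{4B^2}+\boldsymbol\Lambda,$$

where $\boldsymbol\Lambda$ is the diagonal matrix that makes every variance equal to 1. Its diagonal entries lie in $[3/4,1]$. Thus $\lambda_m\ge3/4$, and at most $n$ eigenvalues exceed 1. For $c\le\beta/2$ and large $m$, we have $n\le Br_m^{1/\beta}\le r_m^{1/c}$.

Choose a rational $h\in[2\tau/\rho,3\tau/\rho]$, and define

$$\boldsymbol\mu(\boldsymbol\xi)=h(\bar{\mathbf A}\boldsymbol\xi-\bar{\mathbf b}).$$

For every integer vector $\boldsymbol\xi$, this mean has $\pi\le\alpha$ and $\mu_*\ge h\ge\tau$. An $N(\boldsymbol\mu(\boldsymbol\xi),\boldsymbol\Sigma)$ vector can be written as

$$\mathbf Z=\frac1{2B}\bar{\mathbf A}\,(2Bh\,\boldsymbol\xi+\mathbf w_1)-h\bar{\mathbf b}+\boldsymbol\Lambda^{1/2}\mathbf w_2, \tag{8}$$

where $\mathbf w_1\in\mathbb R^n$ and $\mathbf w_2\in\mathbb R^m$ are independent standard normal vectors.

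For $\mathbf x\in\{0,1\}^n$, let $P_{\mathbf x}$ be the law of (8) when the $\xi_j\sim\nu_{x_j}$ are drawn independently of each other and of the noise. Lemma 2, with $\theta=2Bh\le6B\tau/\rho$, gives

$$\max_{\mathbf x}d_{TV}(P_{\mathbf x},P_{\mathbf 0})\le CB\,r_m^{1/\beta-c_p\rho^2/(36B^2c^2)}\to0 \tag{9}$$

once $c$ is small enough.

**Case (Y).** Let $\mathbf x$ be the vector given by (Y), and draw $\boldsymbol\xi$ as in $P_{\mathbf x}$. Each row involves at most $B$ variables. The expected fraction of rows involving some $j$ with $\xi_j\ne x_j$ is thus at most $Bp=\varepsilon_1^2$.

By Markov's inequality, $\pi(\boldsymbol\mu(\boldsymbol\xi))\le2\varepsilon_1$ with probability at least $1-\varepsilon_1$. On this event the pair belongs to $\Theta_m(\tau,\varepsilon)$, because $\underline\pi_{\tau,m^\delta}\ge0$. Hence

$$E_{P_{\mathbf x}}\tilde\pi\le2\varepsilon_1+(\alpha/2-5\varepsilon_1)+\varepsilon_1.$$

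By (9), $E_{P_{\mathbf 0}}\tilde\pi\le\alpha/2-2\varepsilon_1+o(1)$.

**Case (N).** Use the factor $\mathbf F=(\bar{\mathbf A}/(2B),\boldsymbol\Lambda^{1/2})$ of $\boldsymbol\Sigma$. Every point within Mahalanobis distance $m^\delta$ of $\boldsymbol\mu(\boldsymbol\xi)$ has the form $\boldsymbol\mu(\tilde{\boldsymbol\xi})+\mathbf e$, with $\tilde{\boldsymbol\xi}$ real and $\|\mathbf e\|\le m^\delta$.

By (N), at least $(1-\varepsilon_1)(\alpha m-L)$ entries of $\boldsymbol\mu(\tilde{\boldsymbol\xi})$ have size at least $h\rho\ge2\tau$. At most $m^{2\delta}/\tau^2=o(m)$ entries of $\mathbf e$ have size at least $\tau$. So, for large $m$ and every integer vector $\boldsymbol\xi$,

$$\alpha-2\varepsilon_1\le\underline\pi_{\tau,m^\delta}\le\pi\le\alpha.$$

All these pairs belong to $\Theta_m(\tau,\varepsilon)$. Consequently,

$$E_{P_{\mathbf 0}}\tilde\pi\ge\alpha-2\varepsilon_1-(\alpha/2-5\varepsilon_1)=\alpha/2+3\varepsilon_1.$$

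**The algorithm.** The law $P_{\mathbf 0}$ is specified by $(\mathbf A,\mathbf b)$ alone. By Lemma 2 and $n=O(\sqrt m)$, the vector $\boldsymbol\xi$ can be sampled with total variation error $o(1)$ in time polynomial in $m$.

The estimator reads at most the first $2^{O(r_m)}$ digits of each $Z_i$. Each $Z_i$ has a density bounded by 1. Computing (8) with $m$ further digits therefore gives all the required digits correctly with probability $1-o(1)$, in time $2^{O(r_m)}$.

Run $\tilde\pi$ on $O(\varepsilon_1^{-2})$ independent draws from $P_{\mathbf 0}$, and answer (Y) if the average is below $\alpha/2$. By Hoeffding's inequality, the answer is correct with probability at least $2/3$ for large $L$. By (7), the total running time is $2^{O(L^\beta)}$. This contradicts the choice of $\beta$. $\blacksquare$

### A.5 Proof of the Thresholds (Theorem 3)

For the upper bound in part 2, take $S=\lfloor\log_2r_m\rfloor-1$ and a fixed rational $\eta$. Then $R\le r_m\le m^\delta$, so $\pi-\underline\pi_{\tau_m,R}\le\varepsilon$ on $\Theta_m(\tau_m,\varepsilon)$. The estimator is within budget by Theorem 1 and Section 6. Since $S\to\infty$ and $S\tau_m^2\to\infty$, its limiting worst-case risk is at most $\varepsilon+10\sqrt\eta$. Let $\eta$ decrease to 0. For the upper bound in part 1, use $S=\lfloor\delta\log_2m\rfloor-1$ instead.

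For the lower bounds, apply Theorem 2 with any $\varepsilon'<\min(\varepsilon,\alpha/2)$. Its condition on $\tau_m$ holds for all large $m$, and $\Theta_m(\tau_m,\varepsilon')\subseteq\Theta_m(\tau_m,\varepsilon)$. Hence $\mathcal R_\varepsilon\ge\alpha/2-\varepsilon'$. Let $\varepsilon'$ decrease to 0. $\blacksquare$
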